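\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An existence--uniqueness dichotomy for BSDEs driven by fractional Brownian motion, with an extension to mean-field anticipated equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bounded adapted solutions of scalar backward equations driven by a fractional Brownian motion with any Hurst parameter $H\neq1/2$. The integral is the Skorohod integral, in its extended form when $H<1/2$. The generator $f(y,z)$ is Lipschitz, and the terminal value is a $C_b^3$ function of finitely many values of the noise. If $f$ is affine, there is at most one solution, and some of these terminal values admit none. We prove that if $f$ is not affine, every one of them admits a continuum of solutions, even when $f$ does not depend on $z$. This persists when a Lipschitz mean-field and time-advanced term is added, provided that its supremum norm is smaller than the distance from $f$ to the affine functions. That bound is sharp. As an application, we exhibit a concave control problem whose adjoint equation has infinitely many solutions.
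\end{abstract}

\section{Introduction}

Backward stochastic differential equations (BSDEs) driven by fractional Brownian motion (fBm) first appeared as adjoint equations in the maximum principle of Biagini, Hu, \O ksendal and Sulem \cite{BHOS}. Douissi, Hilbert and Agram \cite{DHA} carried that principle over to mean-field systems with delay. Their adjoint equation contains time-advanced and law-dependent terms. They assume that it can be solved, and note in their Remark 4.2 that no theory of such equations was available.

For $H=1/2$, a Lipschitz BSDE has exactly one solution for each square integrable terminal value \cite{PP}. For $H\ne1/2$, the nonlinear theory was begun by Hu and Peng \cite{HP} and developed by Maticiuc and Nie \cite{MN} and Bender \cite{B}. Anticipated and mean-field versions are studied in \cite{WS,DWS,FW}. In these works the terminal value is a function of the last value of one Gaussian process with increasing variance, and solutions are sought among functions of the current value of that process.

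The closest work outside this setting is that of Bender and Viitasaari \cite{BV}. For linear equations with deterministic coefficients, they prove that $Y$ is unique, and that some square integrable terminal value admits no solution. Two basic questions about nonlinear equations are left open by these papers. Can a terminal value as simple as $g(B_{T/2},B_T)$ be reached? Is the solution unique among adapted processes?

We answer both questions for every Lipschitz generator $f(y,z)$ and every $H\neq1/2$, for bounded solutions and terminal values $g(B_{r_1},\dots,B_{r_k})$ with $g\in C^3_b$:
\begin{quote}
Existence holds for all these terminal values if and only if $f$ is not affine. Uniqueness holds if and only if $f$ is affine.
\end{quote}
So no Lipschitz generator gives a well-posed problem in this class. The affine half rests on the method of \cite{BV}. Our contribution is the non-affine half, Theorem \ref{main}, which also allows mean-field and advanced terms below a sharp size. It applies, for instance, to $f(y)=\eps\sin y$, however small $\eps>0$ is.

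The mechanism can be seen in the identity
\[
\int_s^t\tfrac1N\sin(NB_s)\,dB_u=\tfrac1N\sin(NB_s)(B_t-B_s)-\cos(NB_s)\,\E[B_s(B_t-B_s)].
\]
When $H\neq1/2$, an arbitrarily small integrand thus creates an oscillation of order one in $Y$, and the opposite integrand removes it. In between, the oscillation changes the average of $f(Y)$. We use this effect to steer $Y$ to its terminal value.

Adding oscillations to a subsolution is the idea of convex integration \cite{Nash,DS}, and steering towards an auxiliary trajectory recalls the control with a guide of Krasovskii and Subbotin \cite{KS}. The difficulty here is that each correction fails on a Gaussian tail event, whereas the terminal condition must hold almost surely. We handle this with a sequence of barriers, each of which takes over when the previous one stops.

Without the extra terms, our solutions have continuous paths on $[0,T)$. We obtain continuity at $T$ when $f$ is nowhere affine in $y$. We do not claim that $Z$ has a square integrable Malliavin derivative. There is no conflict with the uniqueness results quoted above, which concern a smaller class of solutions.

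\section{Statement of the problem}

Let $B$ be a fBm on $[0,T]$ with $H\in(0,1)\setminus\{1/2\}$, and let $(\F_t)$ be its completed filtration. Adapted processes are taken progressively measurable. Let $\mathcal C$ be the set of random variables
\[
\xi=g(\eta_T),\qquad \eta_t=(B_{t\wedge r_1},\dots,B_{t\wedge r_k}),\qquad 0=r_0<r_1<\dots<r_k=T,
\]
where $k\geq1$ and $g\in C_b^3(\R^k)$.

Let $f:\R^2\to\R$ be Lipschitz. We consider the equation
\begin{equation}\label{bsde}
Y_t=\xi+\int_t^Tf(Y_s,Z_s)\,ds-\int_t^TZ_s\,dB_s .
\end{equation}
For $\delta>0$, its mean-field anticipated version is
\begin{equation}\label{absde}
Y_t=\xi+\int_t^T\big\{f(Y_s,Z_s)+\E[\Lambda(s,\Gamma_s,\PP_{\Gamma_s})\,|\,\F_s]\big\}ds-\int_t^TZ_s\,dB_s ,
\end{equation}
where $\Gamma_s=(\eta_s,Y_s,Z_s,Y_{s+\delta},Z_{s+\delta})$, and $Y=Z=0$ after $T$. The function $\Lambda$ is measurable. It is Lipschitz in its last two arguments, uniformly in time, with the metric $W_1$ on laws. We write $L>0$ for a common Lipschitz constant, with the norm $|y|+|z|$ on $\R^2$.

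A \emph{solution} is a pair of bounded adapted processes such that, for every $t$, the stochastic integral exists and the equation holds almost surely. We measure the nonlinearity of $f$ by
\[
d(f)=\inf_{\ell\text{ affine}}\ \sup_{\R^2}|f-\ell|\in[0,\infty].
\]
It vanishes only for affine $f$, and it is infinite for every convex non-affine $f$.

\medskip\noindent\textbf{Problem:} Determine the generators for which a solution exists for all $\xi\in\mathcal C$, and those for which it is unique.

\section{Generalities}

\subsection{Fractional Brownian motion}

Let $\HH$ be the completion of the step functions for $\langle\one_{[0,s]},\one_{[0,t]}\rangle=\E[B_sB_t]$. We write $B(h)$ for the Wiener integral, $D$ for the Malliavin derivative \cite{N}, and $h^t=h\one_{[0,t]}$. For $k\in\HH$, put
\[
\underline k(t)=\E[B_tB(k)],\qquad \E^k[X]=\E\big[Xe^{B(k)-\|k\|^2/2}\big].
\]
Under $\E^k$, the process $B-\underline k$ is a fBm. We call $k$ \emph{admissible} if $\underline k$ is absolutely continuous.

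The integral $\int_0^T|\partial_t\E[B_tB_s]|\,dt$ is bounded in $s$. By integration by parts, functions $h,h'$ of bounded variation are therefore admissible elements of $\HH$, and
\begin{equation}\label{bv}
\langle h^t,k\rangle=\int_0^th\,d\underline k,\qquad
|\langle h,h'\rangle|\le C\|h\|_\infty\big(\|h'\|_\infty+\mathrm{TV}(h')\big).
\end{equation}

\begin{definition}\label{int}
For a bounded measurable process $U$ and $X\in L^2(\F_T)$, we write $X=\int_0^TU\,dB$ if
$\E^k[X]=\int_0^T\E^k[U_t]\,d\underline k(t)$ for every admissible $k$.
\end{definition}

This is the $S$-transform description of the integral, as in \cite{B,BV}. For $H>1/2$ it is exactly the divergence operator, which agrees with the Wick--It\^o--Skorohod integral on the usual domain of the latter. For $H<1/2$ it is an extended divergence of the kind introduced in \cite{CN}, and it is the ordinary one whenever $U\in L^2(\Omega;\HH)$. The relation is preserved when $U$ converges boundedly a.e.\ and $X$ converges in $L^2$.

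We need two standard forms of It\^o's formula. First, let $h$ have bounded variation, and put $\mathcal E_t=\exp(iB(h^t)+\frac12\|h^t\|^2)$. Then $\E^k[\mathcal E_t]=\exp(i\int_0^th\,d\underline k)$, so
\begin{equation}\label{wick}
d\mathcal E_t=ih(t)\mathcal E_t\,dB_t .
\end{equation}

Second, let $\Sigma_t$ be the covariance matrix of $\eta_t$. It is absolutely continuous, and $\dot\Sigma$ is bounded on $[T_0,T]$, where we fix $T_0\in(r_{k-1},T)$. Put $\mathcal L_t=\frac12\mathrm{tr}(\dot\Sigma_t\nabla^2)$ and $\iota_t=(\one_{t<r_j})_j$. Suppose that $u,\nabla u,\nabla^2u$ are bounded and continuous, that $u$ is absolutely continuous in $t$, and that $\partial_tu$ is continuous in $x$ with $\int\sup_x|\partial_tu|\,dt<\infty$. Then
\begin{equation}\label{ito}
du(t,\eta_t)=(\partial_tu+\mathcal L_tu)(t,\eta_t)\,dt+\iota_t\cdot\nabla u(t,\eta_t)\,dB_t .
\end{equation}
This follows by differentiating the Gaussian integral $\E^k[u(t,\eta_t)]$ in $t$.

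Now fix $a>0$, and let $P_a$ be the orthogonal projection onto the closed span of $\{\one_{[0,s]}:s\le a\}$. In the Mandelbrot--Van Ness representation, condition $B_t$ on the Brownian noise before $a$. For $t>a$, the result is continuously differentiable in $L^2$, with a derivative of norm $C(t-a)^{H-1}$. Projecting further, we get
\[
P_a\one_{[a,t]}=\int_a^t\pi_u\,du,\qquad \int_a^T\|\pi_u\|\,du<\infty .
\]

\begin{lem}[Integration by parts]\label{ibp}
Let $U$ and $X_t=X_a+\int_a^tU\,dB$ be bounded. Let $\beta_t=\beta_a+\int_a^t\dot\beta_u\,du$, where $\beta_a$ and all the $\dot\beta_u$ are $\F_a$-measurable. Assume that $\beta_a$ and $D\beta_a$ are bounded, and that $\int_a^T(\|\dot\beta_u\|_\infty+\|D\dot\beta_u\|_\infty)\,du<\infty$. Then
\[
\int_a^t\beta U\,dB=\beta_tX_t-\beta_aX_a-\int_a^t\big(\dot\beta_uX_u+U_u\langle D\beta_u,\pi_u\rangle\big)du .
\]
\end{lem}

\begin{proof}
Take first $\beta=e^{B(k')}$, with $k'$ a step function supported in $[0,a]$. For $u>a$ we have $\beta\,d\underline{k'}(u)=\langle D\beta,\pi_u\rangle du$. So Definition \ref{int}, applied with $k+k'$, gives the identity between expectations under $\E^k$ that the lemma asserts.

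These exponentials are total among the $\F_a$-measurable elements of $\mathbb D^{1,2}$. This proves the lemma when $\beta$ is constant in time. In general, apply that case to $\beta_a$ on $[a,t]$ and to $\dot\beta_u$ on $[u,t]$, and integrate in $u$.
\end{proof}

\subsection{Smooth and regular processes}

A measurable process $X$ is \emph{smooth} if, for each $j\ge0$, the norm $\|D^jX_t\|_{\HH^{\otimes j}}$ is bounded uniformly in $(t,\omega)$. It is \emph{regular} if, for each $\eps>0$, there are smooth processes $X',X''$ with
\begin{equation}\label{bracket}
|X-X'|\le X''\quad\text{a.e.},\qquad \E\int X''_t\,dt\le\eps .
\end{equation}
The same words apply to random variables, viewed as constant processes. We use the following facts.

\begin{itemize}
\item In \eqref{bracket} it suffices that $X',X''$ be regular. In particular, uniform limits of regular processes are regular.
\item If $X$ is regular, so are the processes $\int_0^tX_s\,ds$ and $\E[X_t|\F_t]$, and so is each variable $\int_0^tX_s\,ds$. Indeed, these operations preserve order and smoothness.
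\item Let $\Phi(t,x,v)$ be Lipschitz in $(x,v)$ uniformly in $t$, and bounded for bounded $v$. If the vector process $X$ is regular, so is $\Phi(t,\eta_t,X_t)$. This follows by mollifying $\Phi$.
\end{itemize}

\subsection{Envelopes of the generator}

For $M>0$, let $f_M^+(y,z)$ and $f_M^-(y,z)$ be the supremum and the infimum of
\[
\E f(y+\alpha_1,\ z+\alpha_2\alpha_3)
\]
over independent, centred, finitely valued $\alpha_i$ with $|\alpha_1|,|\alpha_2|\le M$ and $|\alpha_3|\le1$. These functions are $L$-Lipschitz and monotone in $M$, and $f_M^-\le f\le f_M^+$. After a rescaling of $\alpha_2$ and $\alpha_3$, any independent, centred, finitely valued triple is allowed for large $M$.

\begin{lem}\label{env}
Let $M\to\infty$. If $d(f)<\infty$, there is an affine $\ell$ such that $f_M^\pm\to\ell\pm d(f)$. If $d(f)=\infty$, then $f_M^+\to+\infty$ or $f_M^-\to-\infty$. The limits are locally uniform.
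\end{lem}

\begin{proof}
By the Lipschitz bound, pointwise limits suffice. If $d(f)<\infty$, write $f=\ell+f_0$ with $\sup f_0=-\inf f_0=d(f)$. The average of $\ell$ is $\ell(y,z)$. A centred variable can take any given value with probability close to one. Hence the average of $f_0$ can be brought close to any value of $f_0$, which proves the first claim.

For the second, suppose that $|\E f(\alpha_1,\alpha_2\alpha_3)|\le C$ for all triples. We must show that $d(f)<\infty$. We use the following fact.

\smallskip\noindent$(*)$ \emph{If $|\E\phi(\alpha)|\le C$ for all centred finitely valued $\alpha$, then $\phi$ is within $C$ of a linear function.}

\smallskip\noindent Indeed, supporting lines at $0$ of the convex and concave envelopes of $\phi$ give $-C+c'x\le\phi(x)\le C+cx$, and this forces $c=c'$.

Fix $\alpha_1$, put $\phi(z)=\E f(\alpha_1,z)$, and apply $(*)$ to $z\mapsto\E\phi(z\alpha_3)$. With $\alpha_3=\pm1$ we get $|\phi(z)+\phi(-z)|\le2C$. With $\alpha_3\in\{\mu,-1\}$ and $\mu>1$, we then get a constant $c_\mu$ such that
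\[
|\phi(\mu z)/\mu-\phi(z)-c_\mu z|\le4C .
\]
As in Hyers' argument \cite{Hy}, take $z=\mu^j$, divide by $\mu^j$ and sum over $0\le j<n$. Since $\phi$ has linear growth, $nc_\mu$ stays bounded, so $c_\mu=0$. Hence $|\phi(x)/x-\phi(z)/z|\le4C/z$ for $x>z>0$. Therefore $\phi(x)/x$ has a limit $\ell_2$ at $+\infty$, and $|\phi(z)-\ell_2z|\le6C$ on $\R$.

Since $\phi-f(0,\cdot)$ is bounded, $\ell_2$ does not depend on $\alpha_1$. Applying $(*)$ in the variable $y$ gives $|f(y,z)-\ell_1(z)y-\ell_2z|\le6C$. Finally, $\ell_1(z)$ is constant because $f(\cdot,z)-f(\cdot,0)$ is bounded.
\end{proof}

\section{Necessary condition of solvability}

This section follows the method of \cite{BV}, whose Theorem 3.8 contains the uniqueness of $Y$. We use two known facts. The truncation $I_s:h\mapsto h^s$ is bounded on $\HH$ \cite[Section 5]{BV}, and there is $k_0\in\HH$ with $\underline{k_0}(t)=t$ \cite{NVV}.

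\begin{thm}[Affine generators]\label{affine}
Let $f=\ell_0+\ell_1y+\ell_2z$. Then \eqref{bsde} has at most one solution. Moreover, for each $s\in(0,T)$ there is $c\in\R$ with the following property. If $g\in C_b(\R)$ and \eqref{bsde} has a solution on $[s,T]$ with $\xi=g(B_s+c(B_T-B_s))$, then $g$ is real analytic.
\end{thm}

\begin{proof}
For admissible $k$, put $k'=I_s^*(k-\ell_2k_0)+\ell_2k_0$. Then $\underline{k'}$ equals $\underline k$ on $[0,s]$ and has slope $\ell_2$ afterwards. So $y(t)=\E^{k'}[Y_t]$ solves $\dot y=-\ell_0-\ell_1y$ on $[s,T]$. Since $Y_s$ is $\F_s$-measurable,
\begin{equation}\label{rep}
\E^k[Y_s]=\E^{k'}[Y_s]=e^{\ell_1(T-s)}\E^{k'}[\xi]+\ell_0\int_0^{T-s}e^{\ell_1u}du .
\end{equation}
This determines $Y$.

The difference $\tilde Z$ of two second components then satisfies $\E^k[\tilde Z_t](\dot{\underline k}(t)-\ell_2)=0$ a.e. After adding $xk_0$ to $k$, the second factor is a.e.\ nonzero for all but countably many $x$. Using a countable dense set of such $k$, we get $\tilde Z=0$.

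Since $\E[B_s(B_T-B_s)]\ne0$, we can choose $c$ so that $h=\one_{[0,s]}+c\one_{(s,T]}$ satisfies $\|h\|<\|h^s\|$. Let $\mathcal N_v$ be the centred Gaussian density of variance $v$. Taking $k=xh^s/\|h^s\|^2$ in \eqref{rep}, for $x\in\R$, gives
\[
g(\cdot+m)*\mathcal N_{\|h\|^2}=\phi*\mathcal N_{\|h^s\|^2}.
\]
Here $m=c\ell_2(T-s)$, and the bounded function $\phi$ is an affine image of $\E[Y_s|B(h^s)=\cdot\,]$. Gaussian convolution is injective on bounded functions. Hence $g(\cdot+m)=\phi*\mathcal N_{\|h^s\|^2-\|h\|^2}$, which is analytic.
\end{proof}

\section{Sufficient condition of solvability}

\begin{thm}[Non-affine generators]\label{main}
Let $H\ne1/2$, $\xi\in\mathcal C$ and $\sup|\Lambda|<d(f)$. Then every point of some nonempty open interval is the initial value $Y_0$ of a solution of \eqref{absde}. The paths of $Y$ are continuous, except possibly from the left at $T,T-\delta,T-2\delta,\dots$

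If $\Lambda=0$, these solutions can be chosen continuous on $[0,T)$, and such that:
\begin{enumerate}
\item[(a)] $Y$ is continuous on $[0,T]$, if for every $z$ the function $f(\cdot,z)$ is affine on no interval;
\item[(b)] $|Z|\le\eps$ for a prescribed $\eps>0$, if $f$ does not depend on $z$ and $\xi$ is constant.
\end{enumerate}
\end{thm}

Together with Theorem \ref{affine}, this solves our problem for \eqref{bsde}.

\begin{cor}[Dichotomy]
For Lipschitz $f$ and $H\neq1/2$, the following are equivalent:
\begin{enumerate}
\item $f$ is not affine;
\item \eqref{bsde} has a solution for every $\xi\in\mathcal C$;
\item \eqref{bsde} has two different solutions for some $\xi\in\mathcal C$;
\item \eqref{bsde} has a continuum of solutions for every $\xi\in\mathcal C$.
\end{enumerate}
\end{cor}

The bound on $\Lambda$ is sharp whenever $d(f)<\infty$. Indeed, with $\ell$ as in Lemma \ref{env}, the choice $\Lambda=\ell-f$ has norm $d(f)$ and makes the equation affine.

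The proof of Theorem \ref{main} occupies the rest of this section.

\subsection{Waves}

In this subsection, $o(1)$ is uniform in $(t,\omega)$ as $n\to\infty$. Let $0<a<a'\le T$ and $\gamma(t)=\E[B_{a/2}B_t]$. On $[a,T]$, the derivative
\[
\dot\gamma(t)=H\big(t^{2H-1}-(t-a/2)^{2H-1}\big)
\]
is smooth and does not vanish. This is where $H\ne1/2$ is used.

Let $N\in\R$, and let $\kappa$ have bounded variation and vanish outside $(a,a')$. For $t\ge a$, put
\[
\Theta_t=NB_{a/2}+B(\kappa^t),\qquad
v_t=\tfrac12(\mathrm{Var}\,\Theta_t-\mathrm{Var}\,\Theta_a)=N\int_a^t\kappa\,d\gamma+\tfrac12\|\kappa^t\|^2 .
\]
A \emph{profile} is a real finite sum $\Psi(v,\theta)=\sum_{m\in\mathbb Z}c_me^{m^2v+im\theta}$.

\begin{lem}\label{mod}
Let $N$ and $\kappa$ depend on $n$. Assume that $\kappa$ and $v$ stay bounded, and that $\int_a^t\kappa\,du\to0$ for every $t$. Let $\Psi$ be a profile, and let $A$ be smooth and $\F_a$-measurable. Then there are processes $U$, vanishing outside $(a,a')$, such that for $t\geq a$
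\begin{align*}
U_t&=A\kappa_t\,\partial_\theta\Psi(v_t,\Theta_t)+o(1),\\
\int_0^tU\,dB&=A\big(\Psi(v_t,\Theta_t)-\Psi(0,\Theta_a)\big)+o(1).
\end{align*}
Both $U$ and its integral are smooth and adapted, and vanish on $\{A=0\}$. The integral is continuous.
\end{lem}

\begin{proof}
Put $X^j_t=\partial_\theta^j\Psi(v_t,\Theta_t)$. These processes are bounded uniformly in $n$, and $dX^j=\kappa X^{j+1}dB$ by \eqref{wick}. Define
\[
\beta_t=\Big\langle DA,\int_a^t\kappa_u\pi_u\,du\Big\rangle,\qquad U=\kappa\,(AX^1-\beta X^2).
\]
Apply Lemma \ref{ibp} to $(A,X^0)$ and to $(\beta,X^1)$, and subtract. The two terms $\int\dot\beta X^1du$ cancel, and we are left with
\[
\int_0^tU\,dB=A(X^0_t-X^0_a)-\beta_tX^1_t+\int_a^t\kappa_uX^2_u\langle D\beta_u,\pi_u\rangle\,du .
\]
Approximating $\pi$ in $L^1$ by step functions shows that $\sup_t\|\int_a^t\kappa\pi\,du\|\to0$. Hence $\beta$ and $D\beta$ are $o(1)$, which gives both estimates.

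The other properties can be read from the formulas. Here we use that $DA$ and $D^2A$ vanish a.s.\ on $\{A=0\}$, by the locality of $D$ \cite[Proposition 1.3.16]{N}.
\end{proof}

A \emph{wave} on $J=[s,s']$ is a triple $(U,O,e)$ of smooth adapted processes such that $O$ and $e$ are continuous, $U$ and $O$ vanish outside $(s,s')$, and
\[
\int_0^tU\,dB=O_t+e_t\quad\text{for all }t .
\]
Thus the error $e$ is zero before $s$ and constant after $s'$.

\begin{lem}\label{cell}
Let $J=[s,s']$ with $s>0$, and let $M,\eps>0$. Let $V$ be a bounded $\F_s$-measurable vector of $\R^2$, and let $A$ be a regular $\F_s$-measurable variable with values in $[0,1]$. There is a wave on $J$ which vanishes on $\{A=0\}$ and satisfies
\[
|U|,|O|\le2M,\qquad |e|\le\eps,\qquad \E[\mathcal D^+]\le\eps ,
\]
where
\[
\mathcal D^\pm=\one_{\{A=1\}}\Big(\pm f_M^\pm(V)\mp\frac1{|J|}\int_Jf\big(V+(O_t,U_t)\big)dt\Big)^+ .
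\]
The same holds with $\mathcal D^-$ in place of $\mathcal D^+$. If $f$ does not depend on $z$, we can also have $|U|\le\eps$.
\end{lem}

\begin{proof}
Replacing $f$ by $-f$ exchanges the two signs, so we treat $\mathcal D^+$. In Steps 1 to 3, $V$ is deterministic and $A$ is smooth. Put $\phi=f(V+\cdot)$.

Choose a nearly optimal triple for $f_M^+(V)$. Realize $\alpha_3$ as a $1$-periodic step function $r$. Realize $\alpha_1,\alpha_2$ as functions on the circle, and replace them by Fej\'er means $\psi,\chi$ of high order. These are trigonometric polynomials of mean zero, bounded by $M$. We can arrange that the mean $\bar\phi$ of $\phi(\psi(\theta),\chi(\theta')r(x))$ over $(\theta,\theta',x)$ exceeds $f_M^+(V)-\eps/2$.

Divide $J$ into $I$ equal intervals, and let $\eps'>0$. We shall choose first $I$ large, then $\eps'$ small, and then a large $n$ for each interval. Let $[a,a']$ be one of the intervals.

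\medskip\noindent\textbf{Step 1: an oscillation in $Y$.} Take the profile with $\Psi(v^*,\cdot)=\psi$. For $v\le v^*$, the function $\Psi(v,\cdot)$ is obtained from $\psi$ by the heat semigroup, so it is bounded by $M$. Since $\psi$ has mean zero, we can fix $v^*>0$ such that $|\Psi(0,\cdot)|\le\eps'$.

Let $J'$ and $J''$ be the first and last portions of $(a,a')$ of relative length $\eps'$. Take
\[
N=n,\qquad \kappa=\frac{v^*}n\Big(\frac{\one_{J'}}{\int_{J'}d\gamma}-\frac{\one_{J''}}{\int_{J''}d\gamma}\Big),
\]
and call the phase $\Theta^1$. Then $v=\bar v+o(1)$, where $\bar v$ does not depend on $n$. It rises from $0$ to $v^*$ on $J'$, stays there, and returns to $0$ on $J''$. Put
\[
O_t=A\big(\Psi(\bar v_t,\Theta^1_t)-\Psi(0,\Theta^1_t)\big)
\]
on $[a,a']$, and $O=0$ elsewhere. Lemma \ref{mod} gives $U^1=o(1)$ with $|\int_0^tU^1dB-O_t|\le2\eps'+o(1)$. Moreover $|O|\le M+\eps'$, and $|O-A\psi(\Theta^1)|\le\eps'$ between $J'$ and $J''$.

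\medskip\noindent\textbf{Step 2: an oscillation in $Z$.} If $f$ does not depend on $z$, we take $\chi=0$, and this step gives $U^2=0$.

For a fBm on $[0,\infty)$, the sequence $\int_j^{j+1}r\,dB$ is stationary. Since $r$ has mean zero, its covariance at distance $j$ is $O(j^{2H-4})$. The covariance of one term with the integral over part of a period at distance $j$ is $O(j^{2H-3})$. Hence $\mathrm{Var}\int_0^xr\,dB=c_rx+O(1)$ for some $c_r\geq0$. By scaling, $r_n(t)=r(n(t-a))\one_{(a,a')}(t)$ satisfies
\[
\|r_n^t\|^2=c_rn^{1-2H}(t-a)+O(n^{-2H}),\qquad t\in[a,a'].
\]

Take the profile of mean zero with $\partial_\theta\Psi(0,\cdot)=\chi/\mu$, where $\mu$ is so large that $|\Psi(0,\cdot)|\le\eps'$. On $(a,a')$, take
\[
N=n^{1-H},\qquad \kappa=\mu r_n-\frac{c_r\mu^2n^{-H}}{2\dot\gamma},
\]
and call the phase $\Theta^2$. An integration by parts gives $N\int_a^tr_n\,d\gamma=O(n^{-H})$. By \eqref{bv}, $\|\kappa^t\|^2=\mu^2\|r_n^t\|^2+O(n^{-H})$. So the two terms of order $n^{1-2H}$ in $v_t$ cancel, and $v=o(1)$. Lemma \ref{mod} gives
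\[
U^2=A\chi(\Theta^2)r_n+o(1),\qquad \Big|\int_0^tU^2dB\Big|\le2\eps'+o(1).
\]

\medskip\noindent\textbf{Step 3: averaging.} In $L^2$, and uniformly in $t\in[a,a']$,
\[
\Theta^1_t=nB_{a/2}+O(n^{-1}),\qquad \Theta^2_t=n^{1-H}B_{a/2}+O(n^{1/2-H}).
\]
For integers $(m,m')\ne(0,0)$, the variance of $m\Theta^1_t+m'\Theta^2_t$ therefore tends to infinity. Testing against the variables $e^{iB(k)}$, we see that $e^{i(m\Theta^1_t+m'\Theta^2_t)}\to0$ weakly in $L^2$. For each value $x$ of $r$, approximate $\phi(\psi(\theta),\chi(\theta')x)$ uniformly by trigonometric polynomials. It follows that
\[
W=\frac1{a'-a}\int_a^{a'}\phi\big(\psi(\Theta^1_t),\chi(\Theta^2_t)r_n(t)\big)dt-\bar\phi
\]
tends to zero weakly in $L^2$. Also $|W|\le4LM$.

Let $W_i$ be this variable for the $i$-th interval. Choose the values of $n$ in turn, so that $|\E[W_iW_j]|\le1/I$ for $j<i$ and all the terms $o(1)$ above are at most $\eps'$. Then $\E(I^{-1}\sum W_i)^2\le(16L^2M^2+1)/I$.

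Add up the processes $U^1+U^2$ and $O$ over the $I$ intervals. We obtain a wave with $|U|,|O|\le M+2\eps'$ and $|e|\le6I\eps'$, and
\[
\mathcal D^+\le\eps/2+\Big|I^{-1}\sum W_i\Big|+C(L,M)\,\eps' .
\]
Large $I$ and then small $\eps'$ give the result.

\medskip\noindent\textbf{Step 4: general $A$ and $V$.} Let $\eps''>0$. By \eqref{bracket} and conditioning on $\F_s$, there is a smooth $\F_s$-measurable $A^-\le A$ with $\E[A-A^-]\le\eps''$. Compose it with a smooth $[0,1]$-valued function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. The result $A'$ vanishes on $\{A=0\}$, and $\PP(A=1,A'\ne1)\le2\eps''$.

Take a smooth $\F_s$-measurable $V'$ with $\E|V-V'|\le\eps''$. Choose finitely many disjoint compact sets $K_i$, of diameter at most $\eps''$, whose union contains $V'$ with probability at least $1-\eps''$. Choose points $V_i\in K_i$, and smooth cut-offs $\zeta_i$ with disjoint supports and $\zeta_i=1$ on $K_i$.

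Apply the previous steps to each pair $(V_i,A'\zeta_i(V'))$, with accuracies whose sum is at most $\eps''$, and add the waves. At each $\omega$, at most one of them is nonzero. The variable $\mathcal D^+$ is bounded by $6LM$ and is $2L$-Lipschitz in $V$. Hence $\E[\mathcal D^+]\le C(L,M)\eps''$, and it remains to take $\eps''$ small.
\end{proof}

\subsection{From subsolutions to solutions}

We work on an interval $[S,T']\subset[0,T]$. Let $\lambda$ map bounded adapted $\R^2$-valued processes to adapted real processes. Assume that it preserves regularity, and that
\begin{equation}\label{lam}
|\lambda_t(V)|\le K,\qquad |\lambda_t(V)-\lambda_t(V')|\le L\big(|V_t-V'_t|+\E|V_t-V'_t|\big).
\end{equation}

\begin{definition}
A subsolution consists of regular adapted processes $\bar V=(\bar Y,\bar Z)$ and $\bar G$, with $\bar Y$ continuous, $\bar Z$ piecewise continuous and $d\bar Y=-\bar G\,dt+\bar Z\,dB$, such that a.e.
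\begin{equation}\label{sub}
f^-_{M(t)}(\bar V_t)+K+c(T'-t)\le\bar G_t\le f^+_{M(t)}(\bar V_t)-K-c(T'-t).
\end{equation}
Here $c>0$ is a constant, and $M$ is a positive nonincreasing function on $[S,T')$.
\end{definition}

\begin{prop}\label{steer}
Given a subsolution and a sufficiently small $x\in\R$, there is a regular adapted pair $V=(Y,Z)$ such that, on $[S,T']$,
\[
dY=-\big(f(V)+\lambda(V)\big)dt+Z\,dB,\qquad Y_S=\bar Y_S+x,\qquad Y_{T'}=\bar Y_{T'} .
\]
The process $Y$ is continuous on $[S,T')$, and also at $T'$ if $M(t)\to0$ as $t\to T'$. If $f$ does not depend on $z$, then $\|Z-\bar Z\|_\infty$ can be made arbitrarily small.
\end{prop}

\begin{proof}
Put $w(t)=c(T'-t)^2/(2+LT)$, so that $-\dot w+Lw\le c(T'-t)$. Let $|x|\le w(S)/2$.

\medskip\noindent\textbf{Step 1: the forward equation.} Let $(U,O,e)$ be adapted, with $\int_S^tU\,dB=O_t+e_t$, $|U|,|O|\le2M(S)$ and $|e|\le1$. Solve
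\begin{equation}\label{ode}
R_t=x+e_t+\int_S^t\big(\bar G_u-f(V_u)-\lambda_u(V)\big)du,\qquad V=\bar V+(R+O,U).
\end{equation}
The Picard iterates converge uniformly. The process $R$ and the integrand are bounded independently of $(U,O,e)$. If $(U,O,e)$ is smooth, then $V$ and each $R_t$ are regular.

The pair $V$ satisfies the required differential equation. It remains to choose $(U,O,e)$ so that $O_S=O_{T'}=0$ and $Q=R/w$ stays in $[-1,1]$.

We need a stability estimate. Suppose that two triples agree up to a random time $\sigma\le t^*$, where $t^*$ is deterministic. Let $m(t)$ be the essential supremum of $|R_t-R'_t|\one_{t\le\sigma}$. For $t\le t^*$ we have $\E|V_t-V'_t|\le m(t)+C\,\PP(\sigma<t^*)$. Gronwall's lemma gives
\begin{equation}\label{stab}
|R-R'|\le C_0\,\PP(\sigma<t^*)\quad\text{on }[S,\sigma],
\end{equation}
with a constant $C_0$ independent of the triples and of $\sigma,t^*$.

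\medskip\noindent\textbf{Step 2: the induction hypothesis.} Fix $S=t_0<t_1<\cdots$ with $t_n\to T'$. Put $\rho_n=1-2^{-n-1}$ and $\Delta_n=(\rho_n-\rho_{n-1})/6$. Choose $0<\eps_n\le2^{-n}$ with $C_0\eps_n\le\Delta_{n+1}w(t_n)$.

We construct finite sums of waves $(U^n,O^n,e^n)$, within the bounds of Step 1, and nondecreasing random times $\sigma_n\le t_n$, such that:
\begin{enumerate}
\item[(i)] $|Q^n|\le\rho_n$ on $[S,\sigma_n]$;
\item[(ii)] after $\sigma_n$, we have $U^n=O^n=0$ and $e^n$ is constant;
\item[(iii)] the triples of ranks $n$ and $n-1$ agree up to $\sigma_{n-1}$, and $|e^n-e^{n-1}|\le\eps_n$;
\item[(iv)] $\one_{\{\sigma_n<t_n\}}\le\Xi_n$ for a regular variable $\Xi_n$ with $\E\,\Xi_n\le\eps_n$.
\end{enumerate}
We start from the zero triple and $\sigma_0=S$.

\medskip\noindent\textbf{Step 3: the $n$-th barrier.} Write $\rho=\rho_{n-1}$ and $\Delta=\Delta_n$. Let $\zeta,\tilde\zeta:\R\to[0,1]$ be Lipschitz, with
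\begin{align*}
\zeta&=0\text{ on }(-\infty,\rho+\Delta],&\zeta&=1\text{ on }[\rho+2\Delta,\infty),\\
\tilde\zeta&=1\text{ on }(-\infty,\rho+4\Delta],&\tilde\zeta&=0\text{ on }[\rho+5\Delta,\infty).
\end{align*}
Divide $[S,t_n]$ into cells $[s_l,s_{l+1}]$ of equal length $\tau\le T'-t_n$. We add waves to the triple of rank $n-1$, one cell after another. Let $Q$ refer to the current triple. Its values up to $s_l$ are not affected by waves on the cell $[s_l,s_{l+1}]$ or on later cells. Put
\[
A_l^\pm=\zeta(\pm Q_{s_l})\ \tilde\zeta\big(\max_{j\le l}|Q_{s_j}|\big).
\]
These variables are regular and $\F_{s_l}$-measurable, and $A_l^+A_l^-=0$. Since $A_0^\pm=0$, no wave is needed on the first cell. On every other cell, add the two waves of Lemma \ref{cell} with data $M(s_l)$, $\bar V_{s_l}$, $A_l^\pm$, the corresponding sign, and an accuracy $\eps$. Call their defects $\mathcal D_l^\pm$.

We check by induction on $l$ that these waves vanish on $\{s_l\le\sigma_{n-1}\}$. If this holds for the earlier cells, then \eqref{stab}, (i) and (iv) give
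\begin{equation}\label{before}
|Q|\le\rho+\Delta\quad\text{on }[S,\sigma_{n-1}].
\end{equation}
Thus $A_l^\pm=0$ on that event, as claimed. By (ii), the new waves never overlap the old ones, so the bounds on $U$ and $O$ persist. Also, \eqref{before} holds for the final triple, which is our triple of rank $n$.

We choose $\tau$ small, and then $\eps$ much smaller than $\tau$. This gives (iii). After $\sigma_{n-1}$, the process $e^{n-1}$ is constant, and $w\ge w(t_n)>0$ on $[S,t_n]$. By \eqref{ode}, we can therefore ensure that
\begin{equation}\label{osc}
Q\text{ varies by at most }\Delta\text{ on the part of any cell after }\sigma_{n-1}.
\end{equation}

Let $\sigma_n$ be the first grid point where $|Q|\ge\rho+5\Delta$, or $t_n$ if there is none. By \eqref{before}, $\sigma_n\ge\sigma_{n-1}$. Property (i) follows from \eqref{before} and \eqref{osc}. Property (ii) holds because $A_l^\pm=0$ on every cell with $s_l\ge\sigma_n$.

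\medskip\noindent\textbf{Step 4: the barrier rarely fails.} Put $\Xi_n=1-\tilde\zeta(\max_l|Q_{s_l}|)$. It is regular, and it equals $1$ on $\{\sigma_n<t_n\}$.

Suppose that $\Xi_n>0$. Let $s_k$ be the first grid point where $|Q|>\rho+4\Delta$. We treat the case $Q_{s_k}>0$; the other case is symmetric. Let $j$ be the least index such that $Q_{s_l}>\rho+2\Delta$ for all $j\le l\le k$. By \eqref{before} and \eqref{osc},
\[
s_j>\sigma_{n-1},\qquad Q_{s_j}\le\rho+3\Delta .
\]
On the cells $j,\dots,k-1$ we have $A_l^+=1$ and $A_l^-=0$. The old waves are absent there, and $|R|\le w$. Define
\[
\mathcal R=2\|e^n-e^{n-1}\|_\infty+2L\sum_l\int_{s_l}^{s_{l+1}}|\bar V_t-\bar V_{s_l}|\,dt+\tau\sum_l(\mathcal D_l^++\mathcal D_l^-).
\]
Since $f^+_{M(s_l)}\ge f^+_{M(t)}$ for $t\geq s_l$, relations \eqref{ode} and \eqref{sub} give
\begin{align*}
R_{s_k}-R_{s_j}&\le\int_{s_j}^{s_k}\big(\bar G_t-f^+_{M(t)}(\bar V_t)+K+Lw(t)\big)dt+\mathcal R\\
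&\le w(s_k)-w(s_j)+\mathcal R .
\end{align*}
As $Q_{s_j}\le1$ and $w$ decreases, this yields $R_{s_k}\le Q_{s_j}w(s_k)+\mathcal R$. But $Q_{s_k}-Q_{s_j}>\Delta$, so $\mathcal R\ge\Delta w(t_n)$. Therefore
\[
\E\,\Xi_n\le\frac{\E\,\mathcal R}{\Delta w(t_n)}.
\]
The mean of the middle term of $\mathcal R$ tends to zero with $\tau$. For fixed $\tau$, the means of the other two tend to zero with $\eps$. This gives (iv), and completes the induction.

\medskip\noindent\textbf{Step 5: the limit.} By (iv), $\sigma_n\uparrow T'$ a.s. By (iii), $U^n_t$ and $O^n_t$ are eventually constant in $n$ for each $t<T'$. They vanish at $t=T'$, and $e^n$ converges uniformly. The convergence is bounded, so the limit $(U,O,e)$ satisfies $\int_S^tU\,dB=O_t+e_t$ for every $t\in[S,T']$. The process $e$ is continuous, $O$ is continuous on $[S,T')$, and $O_S=O_{T'}=0$.

Let $R$ and $V$ be given by \eqref{ode}. By \eqref{stab}, $|R-R^n|\le C_0\eps_n$ on $[S,\sigma_n]$. Hence $|R|\le w$ on $[S,T')$. Since $R$ is continuous, $R_{T'}=0$, that is, $Y_{T'}=\bar Y_{T'}$. The process $V$ is regular because
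\[
|V_t-V^n_t|\le C\big(\eps_n+\Xi_n+\one_{t\ge t_n}\big).
\]

For $t$ in a cell $[s_l,s_{l+1}]$ of any rank, we have $T'-s_l\le2(T'-t)$, and the waves of that cell satisfy $|O_t|\le2M(s_l)$. So $O$ is continuous at $T'$ if $M(t)\to0$. The last assertion follows from that of Lemma \ref{cell}, since waves do not overlap.
\end{proof}

\subsection{Construction of subsolutions}

By \eqref{ito}, a function $u$ with $u(T,\cdot)=g$ defines
\[
\bar Y=u,\qquad\bar Z=\iota\cdot\nabla u,\qquad\bar G=-\partial_tu-\mathcal Lu,
\]
all evaluated at $(t,\eta_t)$, with $\bar Y_T=\xi$.

\begin{lem}\label{exist}
Let $0\le K<d(f)$ and $\xi\in\mathcal C$. There is such a function $u$, with $u(t,\cdot)\in C_b^3$, for which $\bar V$ and $\bar G$ are regular and
\[
f_M^-(\bar V)+K+c\le\bar G\le f_M^+(\bar V)-K-c
\]
for some constants $M,c>0$. In particular, it gives a subsolution on every subinterval.
\end{lem}

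\begin{proof}
Fix a smooth function $\vartheta$ with $\vartheta=0$ on $[0,T_0]$ and $\vartheta(T)=1$. We go through the cases of Lemma \ref{env}. In each of them, $\bar V$ and $\bar G$ will be bounded Lipschitz functions of $\eta_t$, uniformly in $t$, and hence regular.

Suppose that $f_M^+\to\infty$. Take $u=\vartheta g+y$, where $-\dot y=C_1+Ly$ and $y(T)=0$. Then
\[
\bar G\ge C_1+Ly-C,\qquad f_M^-(\bar V)\le f(\bar V)\le C+Ly,
\]
with $C$ independent of $C_1>0$. A large $C_1$ gives the left inequality, and a large $M$ then gives the right one. The case $f_M^-\to-\infty$ is symmetric.

Suppose now that $d(f)<\infty$. Write $\ell=\ell_0+\ell_1y+\ell_2z$, and put $c=(d(f)-K)/3$. Let $\varphi$ have a real, even Fourier transform in $C_c^\infty(\R^k)$, with $\int\varphi=1$. Define $\varphi_t$ by
\[
\hat\varphi_t(p)=\hat\varphi(p)\exp\Big(\ell_1(T-t)+i\ell_2\,p\cdot\!\int_t^T\!\iota_s\,ds-\tfrac12\,p\cdot(\Sigma_T-\Sigma_t)p\Big).
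\]
The matrix $\Sigma_T-\Sigma_t$ need not be positive. Still, the $\varphi_t$ are bounded in the Schwartz space, because $\hat\varphi$ has compact support. The function $u_0=g*\varphi_t+\ell_0\int_0^{T-t}e^{\ell_1s}ds$ solves
\[
\partial_tu_0+\mathcal Lu_0+\ell(u_0,\iota\cdot\nabla u_0)=0 .
\]
Take $u=u_0+\vartheta\,(g-g*\varphi)$. Then $|\bar G-\ell(\bar V)|\le C\|g-g*\varphi\|_{C^2}$, with $C$ independent of $\varphi$. Rescaling $\varphi$ makes this at most $c$. Finally, take $M$ so large that $f_M^\pm$ is within $c$ of $\ell\pm d(f)$ on the range of $\bar V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take the subsolution of Lemma \ref{exist}, with $K=\sup|\Lambda|$. If $\Lambda=0$, apply Proposition \ref{steer} on $[0,T]$.

In general, cut $[0,T]$ at $T-\delta,T-2\delta,\dots$, and treat the blocks from last to first. On each block, the advanced values $(Y_{t+\delta},Z_{t+\delta})$ are already known and regular. So the conditional expectation in \eqref{absde} defines a map $\lambda$ which satisfies \eqref{lam} and preserves regularity. Apply Proposition \ref{steer} with $x=0$, except on the block that contains $0$, where $x$ is any small number. The pieces fit together, because $Y=\bar Y$ at the junctions. We obtain a solution with $Y_0=\bar Y_0+x$.

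For (a), we need a subsolution with $M(t)\to0$. The assumption gives $f_M^+>f_M^-$ everywhere, for every $M$. Otherwise $\E f(y+\alpha_1,z)=f(y,z)$ for some $(y,z)$ and all centred two-point $\alpha_1$ in $[-M,M]$, and $f(\cdot,z)$ would be affine near $y$.

Put $V^0=(g,\partial_kg)$ and $m_j=\frac12(f^+_{1/j}+f^-_{1/j})$. Let $d_j>0$ be the minimum of $\frac12(f^+_{1/j}-f^-_{1/j})$ on the closure of the range of $V^0$. For $t\in[T_0,T]$, let $\chi_j(t,\cdot)$ be a mollification of $m_j(V^0)+\mathcal L_tg$ with uniform error at most $d_j/4$. Let $C_j$ bound its $C^3$ norm.

Given $T_0<T_1<\cdots\uparrow T$, set $\chi=\chi_j$ and $M=1/j$ on $[T_j,T_{j+1})$, and put
\[
u(t,\cdot)=g+\int_t^T\chi(s,\cdot)\,ds,\qquad t\ge T_1 .
\]
On $[T_j,T_{j+1})$ we have $\|u-g\|_{C^3}\le\nu_j:=\sum_{i\ge j}C_i(T-T_i)$. Hence
\[
|\bar G-m_j(V^0(\eta))|\le d_j/4+C\nu_j,\qquad |f^\pm_{1/j}(\bar V)-f^\pm_{1/j}(V^0(\eta))|\le C\nu_j .
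\]
Let $T_j\to T$ so fast that $8C\nu_j\le d_j$ and $T-T_j\le d_j$. Then \eqref{sub} holds on $[T_1,T]$, with $K=0$ and $c=1/2$. The processes are bounded, and regular on each $[T_1,T_j]$, so they are regular.

Extend this subsolution to $[0,T_1]$ by Lemma \ref{exist}, with terminal value $u(T_1,\eta_{T_1})$ at time $T_1$ and $M\geq1$. Proposition \ref{steer} on $[0,T]$ then gives (a).

If $g$ is constant, all our subsolutions are deterministic, so $\bar Z=0$. This gives (b).
\end{proof}

\begin{rem}\label{growth}
When $d(f)=\infty$, the first part of Theorem \ref{main} holds under the weaker bound $|\Lambda|\le C(1+|y'|+|z'|)$, where $(y',z')$ are the advanced arguments. Indeed, on each block $\lambda$ is bounded by a constant that depends on the next block. It suffices to apply Lemma \ref{exist} afresh with this constant, taking as terminal value the initial value of the next block.
\end{rem}

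\section{Applications}

We return to the control setting of \cite{DHA}, with $H>1/2$.

\subsection{A concave problem with spurious adjoint states}

Let $\eps>0$, and apply Theorem \ref{main} to $f(y)=\eps\sin y$ and $\xi=0$. We get a bounded solution $(p,q)$ with $p$ continuous on $[0,T]$, $p_0\ne0$ and $|q|\le\eps$. Put $a_t=\eps\sin(p_t)/p_t$, with the value $\eps$ when $p_t=0$. This process is continuous and adapted, and $|a|\le\eps$.

Random coefficients are allowed in \cite{DHA}, so we may consider the problem
\[
dX_t=(a_tX_t+u_t)\,dt+dB_t,\qquad J(u)=-\tfrac12\,\E\int_0^Tu_t^2\,dt .
\]
Its only maximizer is $u=0$. Its adjoint equation is
\[
dp_t=-a_tp_t\,dt+q_t\,dB_t,\qquad p_T=0,
\]
and every multiple of $(p,q)$ solves it. The Hamiltonian is concave in $(x,u)$ and is maximized at $u=p$. Yet $J(p)<0$.

So uniqueness for linear equations does not extend from deterministic coefficients to small random ones. Also, a bounded adjoint pair and the maximum condition do not imply optimality. A verification theorem such as \cite[Theorem 5.1]{DHA} cannot dispense with further conditions on the adjoint pair. We do not claim that our pair satisfies the Malliavin conditions imposed there.

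\subsection{The adjoint equation of a cash flow with delay}

The consumption problem of \cite[Section 6.1]{DHA} is studied there through the equation
\[
dp_t=-\E[p_{t+\delta}\one_{t\le T-\delta}\,|\,\F_t]\,dt+q_t\,dB_t,\qquad p_T=\xi .
\]
Its generator vanishes after $T-\delta$. Take $s\in((T-\delta)^+,T)$, the constant $c$ of Theorem \ref{affine}, and
\[
\xi=1+g\big(B_s+c(B_T-B_s)\big),\qquad 0\le g\in C_c^\infty(\R),\quad g\not\equiv0 .
\]
This terminal value is smooth, positive and bounded, but the equation has no bounded solution.

Now add $\eps\max(-p_t,0)$ to the generator, with any $\eps>0$. By Remark \ref{growth}, the new equation has a continuum of bounded solutions for this $\xi$, and for every other $\xi\in\mathcal C$.

\end{document}
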